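# Asymptotically optimal covariant erasure codes from shallow all-to-all random circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous symmetries rule out exact correction of local errors, but Haar-random symmetric unitaries give covariant codes with small error. Kong and Liu conjectured that short random circuits do equally well. We study all-to-all circuits of random two-qudit gates with $U(1)$ symmetry (at fixed charge density) or $SU(d)$ symmetry (at fixed $d$). They encode $k$ qudits into $n$, of which $t$ are erased at known, uniformly random locations. For $t=o(n)$ and $k^2t=o(n^2)$, we prove that $O(n\log n)$ gates, in depth $O(\log n)$, attain to leading order the Choi error bounds known for Haar codes, and we extend those bounds to this whole range. The same holds for the worst-case error if the input is chosen independently of the circuit. With $O(n(\log n+k))$ gates this proviso can be dropped, and with $O(n(\log n+k+t))$ gates all erasure locations are handled at once. In the same range we prove a lower bound for all covariant codes. The circuits meet it, including the leading constant, for $SU(d)$ and for $U(1)$ at half filling. For $k=t=1$, order $n\log n$ random gates are necessary.

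## I. Introduction

Quantum error correction hides logical information from small parts of a physical system. A conservation law obstructs this, since every part carries a share of the logical charge. The Eastin–Knill theorem [2] expresses the obstruction for exact codes, and its quantitative versions [3–7] bound the accuracy of approximate covariant codes.

Kong and Liu [1] showed that Haar-random symmetric unitaries come close to these bounds. For $U(1)$ they bounded the Choi error when $k^2t^2=o(n)$ and the worst-case error when $kt^2=o(n)$. For $SU(d)$ they treated $k=t=1$. Later work on $SU(d)$ covered constant $k$ with $t=1$ [8], and constant $t$ with $k=1$ [9].

Two questions from Ref. [1] concern us here. The first is the cost of encoding. A Haar-random unitary needs exponentially many gates, whereas without symmetry $O(n\log^2n)$ random gates suffice for decoupling [11]. Kong and Liu conjectured that $\widetilde O(n)$ symmetric gates suffice too. The known results on symmetric designs do not give this:

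- The convergence times in Ref. [12] are larger polynomials.
- The second-moment gap of the all-to-all $U(1)$ circuit is only $\Theta(n^{-2})$ per gate on the full Hilbert space [13].
- For $d\ge3$, two-qudit $SU(d)$-symmetric gates never form a symmetric 2-design [14].

The second question is optimality. The lower bounds used in Ref. [1] do not grow with $t$, and for $SU(d)$ they miss the upper bound by a factor growing with $d$. The converse for several erasures is also left open in Ref. [9].

We address both questions for $t=o(n)$ and $k^2t=o(n^2)$, a range that contains those of Ref. [1]. For uniformly random erasure locations, we show that the optimal error of a covariant code is
$$
(1+o(1))\,\frac{\sqrt{t\,v}}{2n},
$$
where $v$ is the variance of the logical charge, suitably normalized. Random all-to-all circuits attain it, starting from singlets for $SU(d)$ and from half filling for $U(1)$. This proves the conjectured gate count for the Choi error, and for the worst-case error when $k$ is polylogarithmic. For larger $k$ we prove the conjectured count for the worst-case error only when the input is independent of the circuit.

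The convergence proof has two stages. Two copies of the circuit form a quantum Kac model in the sense of Ref. [15]. A drift argument in the style of Hajek [16] shows that this model is locally close to equilibrium after $O(n)$ gates. We then follow the weight distribution of operators, as in Refs. [11, 17]. With symmetry this distribution does not obey a Markov chain, so we use an operator inequality and control the conserved modes by covariance.

Section II gives the background, Sec. III the codes and main theorems, and Sec. IV the convergence proof. Section V discusses open problems. The appendices contain the remaining proofs.

## II. Preliminaries

Constants $c,C>0$ depend only on $d$, or on the density $a$ below, unless stated otherwise. They may change from line to line, and $n$ is always sufficiently large.

### A. Approximate error correction and the complementary channel

We use the purified distance $P=\sqrt{1-F^2}$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. It is a metric, and $\frac12\|\rho-\sigma\|_1\le P(\rho,\sigma)\le\|\rho-\sigma\|_1^{1/2}$.

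Let a logical state $\rho$ be purified by a reference $R$ and encoded. A set $S$ of $t$ qudits is erased, and the decoder is told $S$. Let $\epsilon_S(\rho)$ be the least purified distance between the purification and its decoded version. For an isometric encoder, Uhlmann's theorem gives [18]
$$
\epsilon_S(\rho)=\min_\zeta P(\tau^{RS},\rho^R\otimes\zeta^S),\tag{1}
$$
where $\tau$ is the encoded state. For uniformly random $S$ the error is given by $\epsilon(\rho)^2=\mathbb E_S\,\epsilon_S(\rho)^2$.

The Choi error is $\epsilon_{\rm Choi}=\epsilon(I/d^k)$. The worst-case error $\epsilon_{\rm worst}$ is the minimum over decoders of the maximum error over purified inputs. For a covariant code,
$$
\epsilon_{\rm worst}=\max_{\rho\text{ invariant}}\epsilon(\rho).\tag{2}
$$
Indeed, the squared entanglement fidelity $\sum_i|\operatorname{Tr}\rho K_i|^2$ of a channel with Kraus operators $K_i$ is convex in $\rho$ and linear in the decoder. The minimax theorem therefore applies. The function $\epsilon(\rho)^2$ is concave and invariant under the group, so twirling $\rho$ cannot decrease it.

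For a random code we also define $\bar\epsilon(\rho)^2=\mathbb E\,\epsilon(\rho)^2$, and hence $\bar\epsilon_{\rm Choi}$ and $\bar\epsilon_{\rm worst}$. These describe a decoder that knows the sampled code and an input that does not depend on it. Equation (2) holds for $\bar\epsilon$, and for each fixed $S$, by the same argument.

### B. Covariant codes and charges

The group $G$ acts identically on each logical and physical qudit. An encoding channel is *covariant* if it intertwines the two actions. A unitary is *symmetric* if it commutes with the action. We fix a single-site state $\omega$ and charges $J_1,\dots,J_m$ as follows.

- For $G=U(1)$, let $d=2$, $m=1$ and $\hat n=|1\rangle\langle1|$. Fix $a\in(0,1)$ and put $\bar a=1-a$. Take $\omega=\operatorname{diag}(\bar a,a)$ and $J_1=(\hat n-a)/\sqrt{a\bar a}$.
- For $G=SU(d)$, let $m=d^2-1$ and $\omega=I/d$. Take traceless Hermitian $J_\mu$ with $\operatorname{Tr}J_\mu J_\nu=d\,\delta_{\mu\nu}$.

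We write $J_\mu^S=\sum_{i\in S}J_\mu^{(i)}$, and $Q_\mu$ for the sum over all $n$ sites.

### C. Operator strings

Choose a Hermitian basis $B_0,\dots,B_{d^2-1}$ that is orthonormal for $\operatorname{Tr}(\omega^{1/2}A^\dagger\omega^{1/2}A')$, with $B_0=I$ and $B_\mu=J_\mu$ for $1\le\mu\le m$. For $U(1)$, the remaining two elements are multiples of the Pauli matrices $X$ and $Y$.

A *string* $B$ is a tensor product of basis elements, and its weight $|B|$ counts the nonidentity factors. Symmetric gates commute with $\omega\otimes\omega$, so they act on strings by orthogonal matrices. On logical operators we use the Hilbert seminorm $\|A\|_\rho=\|\rho^{1/4}A\rho^{1/4}\|_2$.

## III. $U(1)$ and $SU(d)$ symmetries

### A. Covariant codes from symmetric circuits

**Definition.** The *$N$-gate random circuit code* is the isometry $UV_0$. The map $V_0$ appends a pure ancilla to the $k$ logical qudits. For $U(1)$ the ancilla has Hamming weight $\alpha=\lfloor an\rfloor$. For $SU(d)$ we assume $d\mid n-k$ and take an invariant ancilla, such as a product of $d$-qudit singlets. The unitary $U$ is a product of $N$ independent gates. Each acts on a uniformly random pair of sites and is Haar distributed on the symmetric two-qudit unitaries.

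For $SU(d)$ such a gate is $e^{i\vartheta\,\mathrm{SWAP}}$ with uniform $\vartheta$, up to a phase. If $d\nmid n-k$, one can leave fewer than $d$ sites maximally mixed and outside the circuit, which does not affect the leading-order error bounds.

The code is covariant because
$$
Q_\mu V_0=V_0q_\mu,\qquad\|q_\mu\|_\infty\le Ck,\tag{3}
$$
where $q_\mu$ is the logical charge (shifted by a constant for $U(1)$). Put $v(\rho)=\sum_\mu\operatorname{Var}_\rho(q_\mu)$. Let $v_{\rm Choi}=v(I/d^k)$, and let $v_{\rm worst}$ be the maximum of $v$ over invariant states. Define $\epsilon^*_\bullet=\sqrt{t\,v_\bullet}/(2n)$ for $\bullet\in\{\mathrm{Choi},\mathrm{worst}\}$. Explicitly:

| | $\epsilon^*_{\rm Choi}$ | $\epsilon^*_{\rm worst}$ |
|---|---|---|
| $U(1)$ | $\dfrac{\sqrt{kt}}{4n\sqrt{a\bar a}}$ | $\dfrac{k\sqrt t}{4n\sqrt{a\bar a}}$ |
| $SU(d)$ | $\dfrac{\sqrt{(d^2-1)kt}}{2n}$ | $\dfrac{\sqrt{(d-1)k(k+d)t}}{2n}$ |

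The second row follows from $\sum_\mu q_\mu^2=k(d^2-1)+\sum_{i\ne j}(d\,\mathrm{SWAP}_{ij}-1)$.

### B. Performance of random circuit codes

**Theorem 1.** *Fix $a\in(0,1)$ or $d\ge2$. Suppose $k,t\ge1$ satisfy*
$$
t=o(n),\qquad k^2t=o(n^2).\tag{4}
$$
*There are $c,C>0$ such that the $N$-gate random circuit code has the following properties, with $p_N=e^{-cN/n}+e^{-cn}$.*

1. *If $N\ge Cn\ln n$, then $\bar\epsilon_\bullet\le(1+o(1))\epsilon^*_\bullet$ for both errors. With probability at least $1-p_N$, the sampled code has $\epsilon_{\rm Choi}\le(1+o(1))\epsilon^*_{\rm Choi}$.*
2. *If $N\ge Cn(\ln n+k)$, then with probability at least $1-p_N$ the sampled code also has $\epsilon_{\rm worst}\le(1+o(1))\epsilon^*_{\rm worst}$.*
3. *If $N\ge Cn(\ln n+k+t)$, then with probability at least $1-p_N$ both bounds hold for every erased set of size $t$ simultaneously.*

These circuits have depth $O(N/n)$ with high probability. The expected number of chains of $D$ gates in which consecutive gates overlap is at most $\binom ND(4/n)^{D-1}$. This is at most $n2^{-D}$ for $D\ge8eN/n$.

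Following Ref. [1], we split the error into a contribution of the average state and a fluctuation. Let $\bar\tau$ be the encoded state averaged over Haar-random *global* symmetric unitaries $U'$. It is invariant under permutations of the sites. Let $\epsilon_{\rm avg}(\rho)$ be the right side of Eq. (1) for $\bar\tau$.

**Proposition 2.** *Under (4), uniformly over invariant $\rho$,*
$$
\epsilon_{\rm avg}(\rho)^2\le(1+o(1))\frac{t\,v(\rho)}{4n^2}+o\!\left(\frac t{n^2}\right).
$$

This is proved in Appendix B. To measure the fluctuation, define
$$
\Delta(B)=V_0^\dagger\big(U^\dagger BU-\mathbb E_{U'}U'^\dagger BU'\big)V_0 .
$$

**Theorem 3.** *There are $c,C,x_*>0$ such that, for $1\le k\le cn$, invariant $\rho$, $N\ge Cn\ln n$ and $0<x\le x_*$,*
$$
\sum_Bx^{|B|}\,\mathbb E\|\Delta(B)\|_\rho^2\le e^{Cxk^2/n}\big(e^{-cN/n}+e^{-cn}\big).
$$

This is proved in Sec. IV.

*Proof of Theorem 1.* Let $D_S(\rho)^2$ be the sum of $\|\Delta(B)\|_\rho^2$ over strings supported in $S$. With $\omega_S=\omega^{\otimes t}$,
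$$
\tau^{RS}-\bar\tau^{RS}=\sum_{\operatorname{supp}B\subseteq S}\big(\rho^{1/2}\Delta(B)\rho^{1/2}\big)^T\otimes\omega_S^{1/2}B\,\omega_S^{1/2}.
$$
Apply the Hölder bound $\|A\|_1\le\|\sigma^{-1/4}A\sigma^{-1/4}\|_2$, familiar from decoupling [19], with $\sigma=\rho^R\otimes\omega_S$. It gives $\|\tau^{RS}-\bar\tau^{RS}\|_1\le D_S(\rho)$. Hence
$$
\epsilon_S(\rho)\le\epsilon_{\rm avg}(\rho)+D_S(\rho)^{1/2}.
$$
Since $v_\bullet\ge c$, Proposition 2 and Minkowski's inequality reduce each claim to showing that the relevant average or maximum of $D_S^2$ is at most $n^{-8}$.

A given string lies in a random $S$ with probability at most $(t/n)^{|B|}$. Theorem 3 with $x=t/n$ therefore gives
$$
\mathbb E\,\mathbb E_SD_S(\rho)^2\le2(e^{-cN/n}+e^{-cn})
$$
for every invariant $\rho$. Together with Markov's inequality, this proves part 1.

For part 2, use $\|A\|_\rho^2\le\|A\|_2^2=d^k\|A\|^2_{I/d^k}$, which holds for all $\rho$ at once. For part 3, use in addition
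$$
\max_SD_S(\rho)^2\le x_*^{-t}\sum_Bx_*^{|B|}\|\Delta(B)\|_\rho^2 .
$$
The resulting losses are $e^{O(k)}$ and $e^{O(k+t)}$ respectively. They are absorbed by the hypotheses on $N$ and by $k,t=o(n)$. ∎

The proofs remain valid when $V_0$ is followed by any fixed symmetric unitary. By invariance of the Haar measure, part 3 therefore also holds for Haar-random codes throughout (4), with failure probability $e^{-\Omega(n)}$.

### C. Comparisons with fundamental limits and known protocols

**Theorem 4.** *Assume (4), and let the erased set be uniformly random. Every $SU(d)$-covariant encoding channel from $k$ to $n$ qudits satisfies $\epsilon_\bullet\ge(1-o(1))\epsilon^*_\bullet$ for both errors. The same holds for every $U(1)$-covariant channel, with $\epsilon^*_\bullet$ evaluated at $a=1/2$. Both statements extend to the errors $\bar\epsilon_\bullet$ of random codes.*

The proof is in Appendix C. Theorems 1 and 4 together determine the optimal errors to leading order.

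For $U(1)$ with $t=1$ and large $k$, the Choi bound $\sqrt{k/2\pi}/n$ of Ref. [3] rises to $\sqrt k/(2n)$. For $SU(d)$ with $k=t=1$, the worst-case bound $1/(2n)$ rises to $\sqrt{d^2-1}/(2n)$. In both cases the constants achieved in Ref. [1] are thus optimal. That work also allows mixed $SU(d)$ ancillas. We do not analyze those, and Theorem 4 shows that they cannot improve the leading term.

The dependence on $\sqrt t$ found for $k=1$ and fixed $t$ in Ref. [9] is optimal too. The bound of Ref. [7] for $t$ random erasures, stated in diamond norm, stays of the same order as $t$ grows. Sheng [10] obtained a different sharp result: the optimal trace-distance leakage for one qubit encoded isometrically in adjacent $U(1)$ sectors.

The depth and gate count are also of optimal order in the basic case.

**Proposition 5.** *Let $k=t=1$ and fix $A>0$. Any circuit $U$ of symmetric two-qudit gates for which $UV_0$ has $\epsilon_{\rm Choi}\le A/n$ has depth at least $\log_2n-O(1)$. For fixed $\delta>0$, a random circuit with $N\le(\frac12-\delta)n\ln n$ gates achieves this error with probability $o(1)$.*

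*Proof.* We use a light-cone argument; compare Ref. [10]. Center $q_1$, and let $q_1^R$ be its transpose acting on $R$. For the Choi input, Eq. (3) gives $\sum_i\langle q_1^RJ_1^{(i)}\rangle=\operatorname{Var}(q_1)\ge c$.

Terms outside the forward light cone $\Lambda$ of the logical qudit vanish. By Eq. (1), each other term is at most $C\epsilon_{\{i\}}$. Cauchy–Schwarz gives $c\le C\sqrt{|\Lambda|n}\,\epsilon_{\rm Choi}$, so $|\Lambda|\ge cn/A^2$. At depth $D$ we have $|\Lambda|\le2^D$, and for a random circuit $\mathbb E|\Lambda|\le(1+2/n)^N$. ∎

## IV. On the convergence of random circuits with symmetries

We now prove Theorem 3. Regard $\Delta$ as a vector indexed by strings, with entries normed by $\|\cdot\|_\rho$. Let $\Delta_j$ be its part of weight $j$, and let $b_j=\mathbb E\|\Delta_j\|^2$. Note that $b_0=0$. Appendix A supplies the following coarse bound.

**Lemma 6.** *For every $\eta>0$ there are $x_0,\gamma,C_0>0$ such that, for large $n$, $k\le\gamma n$ and $N\ge C_0n$,*
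$$
\sum_jx^jb_j\le4e^{\eta xn}\qquad(0\le x\le x_0).
$$

### A. One gate

Appending a gate $g$ replaces $\Delta(B)$ by $\Delta(g^\dagger Bg)$. It thus acts on two indices of $\Delta$ by an orthogonal matrix $O_g$. Let $\Pi_0,\Pi_1,\Pi_2$ project onto the possible weights on these two sites. Let $\Pi_c\le\Pi_1$ project onto the conserved vectors $(|\mu0\rangle+|0\mu\rangle)/\sqrt2$, $1\le\mu\le m$. Every $O_g$ fixes these vectors and $|00\rangle$.

No other vector of weight one stays at weight one under all gates. To see this, suppose $A\otimes I+I\otimes A'$ does, where $\operatorname{Tr}\omega A=\operatorname{Tr}\omega A'=0$. Its commutator with SWAP is then a one-body operator with vanishing partial traces, hence zero. This forces $A=A'$. For $U(1)$, the same argument with $Z\otimes Z$ forces $A$ to be diagonal.

Consequently there is $\delta\in(0,1)$ with $\mathbb E\|\Pi_2O_gu_1\|^2\ge2\delta\|(\Pi_1-\Pi_c)u_1\|^2$ for all $u_1$ of weight one. For a general vector $u$, put $u_i=\Pi_iu$. Then
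$$
\|\Pi_1O_gu\|^2-\|u_1\|^2=\|u_2\|^2-\|\Pi_2O_gu\|^2\le2\|u_2\|^2-\tfrac12\|\Pi_2O_gu_1\|^2 ,
$$
and therefore
$$
\mathbb E\,O_g^T\Pi_1O_g-\Pi_1\le2\Pi_2-\delta(\Pi_1-\Pi_c).\tag{5}
$$

Let $A_\mu=\sum_i|0\rangle\langle\mu|_i$. Summing over all pairs of sites gives, on weight $j$,
$$
\sum\Pi_2=\binom j2,\qquad\sum\Pi_1=j(n-j),\qquad\sum\Pi_c\le\tfrac12j(n-j)+\tfrac12\sum_{\mu=1}^mA_\mu^\dagger A_\mu .\tag{6}
$$

### B. The conserved modes

The last term in (6) is controlled by covariance. Equation (3) gives $\Delta(BQ_\mu)=\Delta(B)q_\mu$. Since $B_0J_\mu=B_\mu$, right multiplication by $J_\mu$ acts on one index as a matrix
$$
|0\rangle\langle\mu|+|u_\mu\rangle\langle0|+R_\mu ,
$$
where $u_\mu$ and $R_\mu$ involve only nonzero indices. Taking the component of weight $j-1$ yields
$$
A_\mu\Delta_j=\Delta_{j-1}q_\mu-\sum_iR_\mu^{(i)}\Delta_{j-1}-\sum_i|u_\mu\rangle\langle0|_i\,\Delta_{j-2}.
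$$
The three operations on the right have norms at most $Ck$, $Cj$ and $C\sqrt{jn}$. The first bound uses $[\rho,q_\mu]=0$, and the third is Cauchy–Schwarz. Thus
$$
\mathbb E\|A_\mu\Delta_j\|^2\le C(k^2+j^2)b_{j-1}+Cjn\,b_{j-2}.\tag{7}
$$

### C. Contraction of a weighted norm

Let $w_j=r_1\cdots r_j$ with $0<r_i\le1/2$, and put $\Psi=\sum_jw_jb_j$. If the sites outside a gate carry weight $\ell$, the gate changes the corresponding quadratic form by $(w_{\ell+1}-w_{\ell+2})(O_g^T\Pi_1O_g-\Pi_1)$. By (5)–(7), the change of $\Psi$ in one step is at most $\binom n2^{-1}$ times
$$
\sum_j\Big[w_{j-1}j^2b_j-\tfrac\delta4w_jj(n-j)b_j+Cw_j\big((k^2+j^2)b_{j-1}+jn\,b_{j-2}\big)\Big].
$$
Collecting the coefficient of each $b_j$ bounds this sum by
$$
\sum_{j\ge1}jn\,w_jb_j\left[-\frac\delta4\Big(1-\frac jn\Big)+\frac j{nr_j}+Cr_{j+1}\Big(\frac{k^2}{jn}+\frac jn+r_{j+2}\Big)\right].\tag{8}
$$

Choose a small constant $\theta$. Apply Lemma 6 with $\eta=\theta/10$, and set $x_*=\min(\theta,x_0/2)$ and $K=\theta x_*n$. For $k\le\min(\theta,\gamma)n$, take
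$$
r_j=\min(x_*,yj),\qquad y_0:=\frac1{\theta n}\le y\le y_1:=\frac{\theta n}{k^2}.
$$
For $j\le K$ we have $j/(nr_j)\le\theta$ and $r_{j+1}k^2/(jn)\le2\theta$. The bracket in (8) is therefore at most $-\delta/8$ once $\theta$ is small enough. For $j>K$ the bracket is bounded by a constant, and Lemma 6 at $x=2x_*$ gives
$$
\sum_{j>K}w_jb_j\le4\cdot2^{-K}e^{2\eta x_*n}\le e^{-cn}.\tag{9}
$$
With $\kappa=\delta/8$, every step after the first $s_0=\lceil C_0n\rceil$ thus satisfies
$$
\sum_jw_jb_j(s+1)\le\sum_je^{-2\kappa j/n}w_jb_j(s)+Ce^{-cn}.\tag{10}
$$

We let the weights grow with time, as in proofs of hypercontractivity [20]. At step $s$, take $y=\min(y_1,y_0e^{\kappa(s-s_0)/n})$. One step increases $w_j$ by at most $e^{\kappa j/n}$. Since $b_0=0$, Eq. (10) gives
$$
\Psi_{s+1}\le e^{-\kappa/n}\Psi_s+Ce^{-cn}.
$$

Initially $w_j\le(j/\theta n)^j$. For $j\le K$, Lemma 6 at $x=2j/(\theta n)$ then gives $w_jb_j\le4(e^{1/5}/2)^j$. Together with (9), this shows $\Psi_{s_0}\le C$. Hence for $N\ge Cn\ln n$ we have $y=y_1$ and $\Psi_N\le e^{-cN/n}+e^{-cn}$.

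Finally, let $x\le x_*$ and $M=x/y_1$. Because $\ell!/M^\ell\ge e^{-M}$ for every $\ell$,
$$
w_j\ge x^j\prod_{i\le j}\min(1,i/M)\ge x^je^{-xk^2/(\theta n)}.
$$
This proves Theorem 3. ∎

## V. Discussion and outlook

For sublinear erasure with $k^2t=o(n^2)$, the best accuracy allowed by $U(1)$ or $SU(d)$ symmetry is reached by random two-qudit gates. For the Choi error, logarithmic depth suffices. The circuit need not be a symmetric 2-design, and for $d\ge3$ it never is.

Part of the conjecture of Ref. [1] remains open. We have not shown that a single circuit with $\widetilde O(n)$ gates has optimal worst-case error when $k$ is larger than polylogarithmic. Nor have we shown that it handles every erasure pattern when $t$ is larger than polylogarithmic. The extra terms in parts 2 and 3 of Theorem 1 come from crude norm comparisons, and they may be removable. We also do not construct an efficient decoder.

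All-to-all connectivity is essential to the depth bound, since diffusion forces quadratic depth for random $U(1)$ circuits on a line [10]. It would be interesting to find an analogue of the coarse bound in Lemma 6 on lattices.

## Appendix A: Concentration for two copies

Here we prove Lemma 6. Take two copies of the system, and regard the two qudits at each position as one site of dimension $d^2$. A gate $g$ acts as $W=g\otimes g$. The averaged evolution is a quantum channel. Its mean-field collision map on single-site states is
$$
\Theta(\xi)=\operatorname{Tr}_2\mathbb E\,W(\xi\otimes\xi)W^\dagger .
$$
For a polynomial $f$, let $\dot f(\xi)$ be its derivative at $\xi$ in the direction $\Theta(\xi)-\xi$. Put
$$
\chi(\xi)=\sum_\mu\big[(\operatorname{Tr}\xi(J_\mu\otimes I))^2+(\operatorname{Tr}\xi(I\otimes J_\mu))^2\big],\qquad h=\sum_{\nu\ge1}B_\nu\otimes B_\nu .
$$
We construct a $G\times G$-invariant quadratic polynomial $f\ge0$ such that, for all states $\xi$,
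$$
(\operatorname{Tr}\xi h)^2\le Cf(\xi),\qquad\dot f(\xi)\le-cf(\xi)\ \text{ whenever }\chi(\xi)=0.\tag{A1}
$$

### 1. $U(1)$ case

Let $r=\operatorname{Tr}\xi[(\hat n-a)\otimes(\hat n-a)]$, $z=\operatorname{Tr}\xi(\sigma^+\otimes\sigma^-)$ and $f=r^2+|z|^2$. Since $\operatorname{Tr}\xi h$ is a linear combination of $r$ and $\operatorname{Re}z$, the first part of (A1) holds.

Suppose $\chi=0$. Then $p:=\langle01|\xi|01\rangle=\langle10|\xi|10\rangle=a\bar a-r$, and positivity gives $|z|\le p$.

Write $g=e^{i\phi_0}\oplus u\oplus e^{i\phi_2}$ with Haar-random $u\in U(2)$ and independent uniform phases. Let $\vec\Sigma$ be the Pauli operators of the one-particle block. Then
$$
g^\dagger\hat n_1g=\tfrac12(\hat n_1+\hat n_2)+\tfrac12\vec e\cdot\vec\Sigma,\qquad
g^\dagger\sigma_1^+g=e^{i\phi_0}u^\dagger|10\rangle\langle00|+e^{-i\phi_2}|11\rangle\langle01|u,
$$
where $\vec e$ is a uniform unit vector. In the state $\xi\otimes\xi$ we have $\langle\Sigma_z\otimes\Sigma_z\rangle=2r$ and $\langle\Sigma_x\otimes\Sigma_x+\Sigma_y\otimes\Sigma_y\rangle=4|z|^2$. Averaging over the gate shows that $\Theta$ maps
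$$
r\mapsto\tfrac12r+\tfrac1{12}(2r+4|z|^2),\qquad z\mapsto z\big(\langle00|\xi|00\rangle+\langle11|\xi|11\rangle\big)=(1-2p)z .
$$
Therefore
$$
\dot f=-\tfrac23r^2+\tfrac23r|z|^2-4p|z|^2\le-\tfrac13r^2-3p|z|^2 .
$$
Either $p\ge a\bar a/2$, or else $|z|\le p\le r$. In both cases $\dot f\le-cf$.

### 2. $SU(d)$ case

Let $\xi_0=\xi-I/d^2$ and $f=\operatorname{Tr}\xi_0^2$. The first part of (A1) holds because $h$ is traceless.

Write $\mathsf S_A,\mathsf S_B$ for the swaps of the two sites in the copies $A$ and $B$. Then
$$
W=\cos^2\vartheta-\sin^2\vartheta\,\mathsf S_A\mathsf S_B+i\cos\vartheta\sin\vartheta\,(\mathsf S_A+\mathsf S_B).
$$
Let $\Gamma$ denote partial transposition. Expanding $\xi$ in product operators gives
$$
\operatorname{Tr}_2[\mathsf S_A\mathsf S_B(\xi\otimes\xi)]=\xi^2,\qquad\operatorname{Tr}_2[\mathsf S_A(\xi\otimes\xi)\mathsf S_B]=((\xi^\Gamma)^2)^\Gamma .
$$
Using $\mathbb E\cos^4\vartheta=\mathbb E\sin^4\vartheta=3/8$ and $\mathbb E\cos^2\vartheta\sin^2\vartheta=1/8$, we obtain
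$$
\Theta(\xi)-\xi=\tfrac14\big[\xi_A\otimes\xi_B-\xi-\xi^2+((\xi^\Gamma)^2)^\Gamma\big].
$$
If $\chi=0$, both marginals equal $I/d$, and so
$$
\dot f=\tfrac12\big[-\operatorname{Tr}\xi_0^2-\operatorname{Tr}\xi_0^3+\operatorname{Tr}(\xi_0^\Gamma)^3\big].
$$
We have $\xi_0\ge-I/d^2$. We also have $\xi^\Gamma\le\xi_A\otimes I=I/d$, because the map $A\mapsto\operatorname{Tr}(A)I-A^T$ is completely positive. Hence $\dot f\le-\frac12(1-1/d)f$.

### 3. Exponential moments

For a fixed polynomial $p$ on single-site states, let $\hat p$ be the permutation-invariant operator with $\operatorname{Tr}(\xi^{\otimes n}\hat p)=p(\xi)$. It is unique, since the operators $\xi^{\otimes n}$ span the permutation-invariant operators. It is the average of a fixed few-site operator over tuples of distinct sites.

We use the quantum de Finetti theorem [21, Thm. II.7]: the $\ell$-site marginal of a permutation-invariant state of $n$ sites of dimension $D$ is within $4D^2\ell/n$, in trace norm, of a mixture of states $\xi^{\otimes\ell}$. It implies
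$$
p\le0\text{ on all states}\quad\Longrightarrow\quad\hat p\le O(1/n).\tag{A2}
$$

Let $Y=n\hat f$. Let $\mathcal K$ be the spectral subspace on which $\sum_\mu Q_\mu^2\le\|\sum_\mu q_\mu^2\|_\infty$. It contains the code space. Both $W$ and $Y$ commute with $G\times G$, so they preserve $\mathcal K\otimes\mathcal K$. On that space, $\hat\chi\le Ck^2/n^2+O(1/n)$.

Evaluating on $\xi^{\otimes n}$, and averaging over the gate and its location, gives
$$
\mathbb E\,W^\dagger YW-Y=2\widehat{\dot f}+O(1/n).
$$
Fix $\beta\in(0,1)$. By (A1) and compactness, $\dot f+cf\le c\beta/2+C_\beta\chi$ on all states. So if $k\le\gamma n$ with $\gamma=\gamma(\beta)$ small, (A2) gives
$$
\mathbb E\,W^\dagger YW-Y\le c(\beta-Y/n)\quad\text{on }\mathcal K\otimes\mathcal K.\tag{A3}
$$

The operator $Y$ is a sum of two-site terms, and those touching any given site have total norm $O(1)$. Each commutator adds at most one site to the support of a term, so $\|\operatorname{ad}_Y^\ell W\|_\infty\le C^\ell\ell!$. Put $W_\lambda=e^{\lambda Y/2}We^{-\lambda Y/2}$. For small $\lambda$, uniformly in $n$,
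$$
W_\lambda^\dagger W_\lambda=I+\lambda(W^\dagger YW-Y)+O(\lambda^2).
$$
For $0<\lambda\le\lambda_0(\beta)$, Eq. (A3) now gives, on $\mathcal K\otimes\mathcal K$,
$$
\begin{aligned}
\mathbb E\,W^\dagger e^{\lambda Y}W&=e^{\lambda Y/2}\,\mathbb E[W_\lambda^\dagger W_\lambda]\,e^{\lambda Y/2}\\
&\le e^{\lambda Y}\big(1+c\lambda(2\beta-Y/n)\big)\le(1-c\lambda\beta)e^{\lambda Y}+C\lambda e^{3\beta\lambda n}.
\end{aligned}
$$
Let $\sigma_N$ be the averaged evolution of any state on $\mathcal K\otimes\mathcal K$. Iterating, and using $\|Y\|_\infty\le Cn$, we obtain
$$
\operatorname{Tr}\sigma_Ne^{\lambda Y}\le e^{4\beta\lambda n}\qquad(N\ge Cn/\beta,\ n\text{ large}).\tag{A4}
$$

Next we pass from $Y$ to $H=\sum_ih^{(i)}$. Put $\eta'=\eta/9$. By (A1), $\operatorname{Tr}\xi h\le\eta'+Mf(\xi)$ for some $M=M(\eta)>\eta'$. Then (A2) gives $H\le MY+2\eta'n$.

Let $T_x=e^{xH/2}e^{-xMY/2}$. The derivative of $T_x^\dagger T_x$ is
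$$
T_x^\dagger\Big[H-\tfrac M2\big(e^{xH/2}Ye^{-xH/2}+e^{-xH/2}Ye^{xH/2}\big)\Big]T_x .
$$
Since $H$ is a sum of single-site terms, the bracket equals $H-MY+O(Mxn)$. This is at most $3\eta'n$ for $x\le x_0$, if $x_0$ is small. Integration gives $e^{x_0H}\le e^{3\eta'x_0n}e^{x_0MY}$. Taking $\beta=\eta'/M$ and $\lambda=Mx_0$ in (A4), with $x_0$ reduced if needed, yields
$$
\operatorname{Tr}\sigma_Ne^{x_0H}\le e^{7\eta'x_0n}.\tag{A5}
$$

### 4. Proof of Lemma 6

Let $V$ be any isometry from the logical space into $\mathcal K$, and set
$$
Z(x)=\sum_Bx^{|B|}\,\mathbb E\|V^\dagger U^\dagger BUV\|_\rho^2 .
$$
For Hermitian $A$, we have $\|A\|_\rho^2=\operatorname{Tr}[\mathbb F(\rho^{1/2}\otimes\rho^{1/2})(A\otimes A)]$, where $\mathbb F$ exchanges the copies. The operator $\mathbb F(\rho^{1/2}\otimes\rho^{1/2})$ has trace norm at most $d^k$. For small $x_0$,
$$
0\le\sum_Bx_0^{|B|}B\otimes B=(I+x_0h)^{\otimes n}\le e^{x_0H}.
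$$
Thus (A5) gives $Z(x_0)\le d^ke^{7\eta'x_0n}$. We reduce $\gamma$ so that this is at most $e^{8\eta'x_0n}$.

To reach smaller $x$, observe that $\Xi=UV\rho^{1/2}V^\dagger U^\dagger$ is a Hilbert–Schmidt unit vector, and that
$$
Z(x)=\mathbb E\,\Big\langle\Xi,\prod_i(1+x\tilde h_i)\,\Xi\Big\rangle,\qquad\tilde h_i(\Xi)=\sum_{\nu\ge1}B_\nu^{(i)}\,\Xi\,B_\nu^{(i)}.
$$
The maps $\tilde h_i$ are commuting, self-adjoint and uniformly bounded. Hence $Z(x)=\mathbb E\prod_i(1+x\ell_i)$ for bounded real random variables $\ell_i$. For $x\le x_0$,
$$
\ln(1+x\ell)\le\frac x{x_0}\big[\ln(1+x_0\ell)+x_0^2\ell^2\big].
$$
Jensen's inequality gives $Z(x)\le Z(x_0)^{x/x_0}e^{Cxx_0n}$. This is at most $e^{\eta xn}$, provided $x_0$ was chosen with $Cx_0\le\eta'$.

The choice $V=V_0$ bounds the first term of $\Delta$. For the second, take $V=U'V_0$ with $U'$ Haar distributed. Then $UU'$ is Haar distributed, and convexity of the squared norm gives the same bound. Finally use $\|A-A'\|_\rho^2\le2\|A\|_\rho^2+2\|A'\|_\rho^2$. ∎

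## Appendix B: Average physical states

Here we prove Proposition 2.

### 1. $U(1)$ case

Let $p_j$ be the probability of logical Hamming weight $j$. Then
$$
\bar\tau^{RS}=\bigoplus_jp_j\,\rho_j^R\otimes\pi_{\alpha+j},\qquad\rho^R=\bigoplus_jp_j\,\rho_j^R ,
$$
where $\pi_M$ is the distribution of $t$ bits of a uniformly random $n$-bit string of weight $M$. For a $t$-bit pattern of weight $i$,
$$
\frac{\pi_{M+1}}{\pi_M}-1=\frac{i(n+1)-t(M+1)}{(M+1-i)(n-M)}.
$$
For $\alpha\le M<\alpha+k$, the denominator is $(1+o(1))n^2a\bar a$ and the fraction is $O(t/n)$, uniformly in $i$. Under $\pi_M$, the numerator has mean of modulus at most $t$ and variance at most $(1+o(1))n^2ta\bar a$. Hence
$$
\|\sqrt{\pi_{M+1}}-\sqrt{\pi_M}\|_2^2\le(1+o(1))\frac t{4n^2a\bar a}.
$$
Choose a diagonal $\zeta$ with $\sqrt\zeta\propto\sum_jp_j\sqrt{\pi_{\alpha+j}}$. Then $F=\|\sum_jp_j\sqrt{\pi_{\alpha+j}}\|_2$, and the triangle inequality gives
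$$
1-F^2=\tfrac12\sum_{j,l}p_jp_l\|\sqrt{\pi_{\alpha+j}}-\sqrt{\pi_{\alpha+l}}\|_2^2\le(1+o(1))\frac{t\operatorname{Var}(j)}{4n^2a\bar a}.
$$
Since $v(\rho)=\operatorname{Var}(j)/(a\bar a)$, this is the claim.

### 2. $SU(d)$ case

Write the Schur–Weyl decomposition as $\bigoplus_\lambda\mathcal L_\lambda\otimes\mathcal R_\lambda$, with dimensions $l_\lambda$ and $r_\lambda$. Each logical irrep is some $\mathcal L_\lambda$, where $\lambda\vdash n$ is a partition of $k$ with $(n-k)/d$ full columns added. Let $p_\lambda$ be its probability under $\rho$, and let $v_\lambda$ be its Casimir eigenvalue. Then $v(\rho)=\sum_\lambda p_\lambda v_\lambda$.

The state $\bar\tau$ is block diagonal in the label $\lambda$ on $R$. Apart from a multiplicity state that it shares with $\rho^R$, each block is maximally mixed on the invariant vectors of $\mathcal L_\lambda^*\otimes(\mathbb C^d)^{\otimes n}$. Tracing out $n-t$ sites leaves
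$$
\sum_{\nu\vdash n-t}\frac{r_\nu}{r_\lambda l_\nu}\Pi_\nu\ \propto\ \sum_{\nu\vdash n-t}\frac{\Pi_\nu}{\prod_{i=1}^d(\nu_i+d-i)!}.\tag{B1}
$$
Here $\Pi_\nu$ projects onto the $\mathcal L_\nu^*$-isotypic part of $\mathcal L_\lambda^*\otimes(\mathbb C^d)^{\otimes t}$, and the second form follows from the standard dimension formulas. These projectors sum to the identity because $\lambda_d\ge t$.

Put $z(\nu)_i=\nu_i-|\nu|/d+(d+1)/2-i$. The Casimir eigenvalue of $\mathcal L_\nu$ is $d(|z(\nu)|^2-|z(\varnothing)|^2)$. On $\mathcal L_\lambda^*\otimes(\mathbb C^d)^{\otimes t}$, the total Casimir is $v_\lambda+\mathcal C-2X$, where
$$
\mathcal C=\sum_\mu(J_\mu^S)^2,\qquad X=\sum_\mu q_\mu^T\otimes J_\mu^S .
$$
The operators $\mathcal C$, $X$ and $\Pi_\nu$ commute, so we treat them as random variables. Define
$$
u=\sqrt{1+\mathcal C/t}\le C\sqrt t,\qquad g=1+\sqrt{v_\lambda}\le Ck,\qquad\varepsilon=g\sqrt t/n=o(1).
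$$
If $S$ carries $\mathcal L_\kappa$, then $\mathcal L_\lambda\subset\mathcal L_\nu\otimes\mathcal L_\kappa$, so $\lambda-\nu$ is a weight of $\mathcal L_\kappa$. This gives $|z(\nu)-z(\lambda)|\le\sqrt t\,u$. Also $|z(\lambda)|\le Cg$, and Cauchy–Schwarz gives $|X|\le g\sqrt t\,u$.

The denominator in (B1) is $\prod_i\Gamma(M+z(\nu)_i)$ with $M=(n-t)/d+(d+1)/2$. For $\sum_iz_i=0$ and $|z|=o(n)$, Taylor's theorem gives
$$
\sum_i\ln\Gamma(M+z_i)=\text{const}+\tfrac\beta2|z|^2+E(z),\qquad|\nabla E(z)|\le C|z|^2/n^2,
$$
where $\beta=(\ln\Gamma)''(M)=(1+o(1))d/n$.

Choose $\zeta\propto e^{-\beta\mathcal C/(2d)}$, which does not depend on $\lambda$. Relative to $(I/l_\lambda)\otimes\zeta$, the state (B1) has density proportional to $e^\varphi$, where
$$
\varphi=\frac\beta dX-E(z(\nu))+E(z(\lambda)).
$$
The difference of the $E$ terms is at most $C\sqrt t\,u(g+\sqrt t\,u)^2/n^2$. By (4),
$$
|\varphi-X/n|\le o(1)\,\varepsilon u^3,\qquad|\varphi|\le o(1)\,u^2,
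$$
and consequently
$$
\Big|e^{\varphi/2}-1-\frac X{2n}\Big|\le o(1)\,\varepsilon u^5e^{o(1)u^2}.\tag{B2}
$$

In the maximally mixed state, $\langle X^2\rangle=tv_\lambda$ and $\langle e^{cu^2}\rangle\le C$. For the second bound, convexity of $\operatorname{Tr}\exp$ reduces the claim to a single $J_\mu^S$, which is a sum of $t$ independent bounded centered variables. By Jensen's inequality, the density of $\zeta$ relative to the maximally mixed state is at most $e^{\beta mt/(2d)}=1+o(1)$.

With expectations now taken in $(I/l_\lambda)\otimes\zeta$, Eq. (B2) gives $\langle e^\varphi\rangle=1+o(1)$ and
$$
1-F_\lambda^2=\frac{\operatorname{Var}(e^{\varphi/2})}{\langle e^\varphi\rangle}\le\frac{\langle(e^{\varphi/2}-1)^2\rangle}{\langle e^\varphi\rangle}\le(1+o(1))\frac{tv_\lambda}{4n^2}+o\!\left(\frac t{n^2}\right).
$$
All estimates are uniform in $\lambda$. The total fidelity is $F=\sum_\lambda p_\lambda F_\lambda$. So $1-F^2\le2\sum_\lambda p_\lambda(1-F_\lambda)=(1+o(1))\sum_\lambda p_\lambda(1-F_\lambda^2)$, which proves the claim. ∎

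## Appendix C: The lower bound

Here we prove Theorem 4. As in Ref. [3], we test the correlation between the logical and erased charges. The sharp constant comes from the variance of sampling without replacement.

For $U(1)$ take $a=1/2$, so that $\sum_\mu J_\mu^2=mI$ for both groups. For the Choi error let $\rho=I/d^k$. For the worst-case error, let $\rho$ be the equal mixture of $|0^k\rangle$ and $|1^k\rangle$ for $U(1)$, and the maximally mixed state on the symmetric subspace for $SU(d)$.

Center the logical charges $q_\mu$ in $\rho$. In every case $v:=v(\rho)=v_\bullet$, and
$$
\operatorname{Tr}\rho\,q_\mu q_\nu=\delta_{\mu\nu}\,v/m,\qquad\operatorname{Tr}\rho\,q_\mu^8\le Cv^4.\tag{C1}
$$
The first identity follows from invariance. The second is the moment bound for independent sums in the Choi case, and follows from $\|q_\mu\|_\infty\le Ck$ in the other case.

A covariant channel has a Stinespring isometry that intertwines the logical action with the joint action on the output and an environment $E$ [22]. Let $\psi$ be the canonical purification of $\rho$, and let $\Phi$ be its image under this isometry. Write $q_\mu^R$ for $q_\mu^T$ acting on $R$. After absorbing constants into the environment charges $Q_\mu^E$,
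$$
(Q_\mu+Q_\mu^E)\Phi=q_\mu^R\Phi .
$$
Define
$$
W_\mu=J_\mu^S+\frac tnQ_\mu^E,\qquad K_\mu=J_\mu^S-\frac tnQ_\mu,\qquad X=\sum_\mu q_\mu^RW_\mu .
$$
For fixed $\mu$ all the operators involved commute, so $W_\mu^\ell\Phi=(K_\mu+\frac tnq_\mu^R)^\ell\Phi$.

In a joint eigenbasis of the $J_\mu^{(i)}$, the operator $K_\mu$ is a centered sum of $t$ bounded samples drawn without replacement. Its even moments are at most those for sampling with replacement [23, Thm. 4]. Therefore
$$
\mathbb E_SK_\mu=0,\qquad\mathbb E_SK_\mu^2\le\frac tn\sum_i(J_\mu^{(i)})^2,\qquad\mathbb E_SK_\mu^4\le Ct^2 .
$$
Since $tv=o(n^2)$, it follows that
$$
\mathbb E_S\langle X\rangle_\Phi=\frac{tv}n,\qquad\mathbb E_S\sum_\mu\|W_\mu\Phi\|^2\le(1+o(1))mt,\qquad\mathbb E_S\|W_\mu^2\Phi\|^2\le Ct^2.\tag{C2}
$$

Keep $S$ coherently in an extra register, and apply an isometric dilation of the optimal decoder. It acts only on unerased sites, so it preserves the quantities in (C2). Write the result as $\Phi_0+\Phi_1$, where $\Phi_0=\psi\otimes\phi$ is its projection onto correct recovery. Then $\|\Phi_1\|=\epsilon:=\epsilon(\rho)$.

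This projection commutes with every $W_\mu$, so the last two bounds in (C2) hold for $\Phi_0$ and $\Phi_1$ separately. By (C1),
$$
\langle\Phi_0|X|\Phi_0\rangle=0,\qquad\|X\Phi_0\|^2=\frac vm\sum_\mu\|W_\mu\Phi_0\|^2\le(1+o(1))tv .
$$
Also $\|(q_\mu^R)^4\Phi_1\|\le2(\operatorname{Tr}\rho q_\mu^8)^{1/2}\le Cv^2$. Hölder's inequality therefore gives
$$
\|q_\mu^R\Phi_1\|\le C\epsilon^{3/4}\sqrt v,\qquad\|W_\mu\Phi_1\|\le C\epsilon^{1/2}\sqrt t .
$$
Combining these estimates,
$$
\frac{tv}n=2\operatorname{Re}\langle\Phi_1|X|\Phi_0\rangle+\langle\Phi_1|X|\Phi_1\rangle\le\big(2+o(1)+C\epsilon^{1/4}\big)\,\epsilon\sqrt{tv}.
$$
If $\epsilon\ge\epsilon^*_\bullet$ there is nothing to prove. Otherwise $\epsilon=o(1)$, and the inequality gives $\epsilon\ge(1-o(1))\sqrt{tv}/(2n)$. Neither the input $\rho$ nor the $o(1)$ term depends on the code, so the bound also holds for random codes. ∎
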